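# Point Convergence of the Driml–Nedoma Procedure on a Persistent Manifold of Roots

Claude

*Autonomous unpublished manuscript*

We study stochastic approximation in $R^d$ with gain $1/t$ when the roots form a normally hyperbolic manifold. The noise is stationary, ergodic and smooth in $x$, with integrable derivatives. Suppose that the manifold persists for the empirical regression functions, as it does in nondegenerate overparametrized or symmetric models. Then, with probability one, a trajectory which clusters at an attracting root converges to it. No mixing and no rate of averaging are needed, although the assertion fails for a deterministic noise tending to zero. Without persistence, the same conclusion holds under a logarithmic covariance condition which cannot be weakened.

## 1. INTRODUCTION

The procedure of Driml and Nedoma [1] seeks a root of a regression function $r$. In the form considered by Sorour [2], it is the equation

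$$(1.1)\qquad \frac{dX(t)}{dt}=-\frac1t\,\bigl[r(X(t))+\zeta(t,X(t))\bigr],\qquad t\ge1 .$$

Its merit is that only a law of large numbers is asked of the noise. Sorour proved convergence on the line for finitely many roots, the noise being enclosed between two processes with vanishing time averages. The ODE method [3], [4] uses the same kind of information in $R^d$. It locates the set of cluster points, and yields a limit when this set consists of isolated roots.

If a model has redundant parameters or a continuous symmetry, its roots form manifolds, and $X(t)$ may slide along them for ever. The general nonlinear results known to us which exclude this need quantitative information on the noise. For the gain $1/n$, the condition of Tadić [5] amounts to noise averages of order $(\ln n)^{-1-\delta}$; see also Benaïm [6]. An, Liao and Ma [7] treat $\phi$-mixing data with noise that vanishes at the minima. These authors admit degenerate minima, which we do not. However, ergodic averages may converge arbitrarily slowly [8], so general ergodic noise lies outside their results.

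We assume that the noise is stationary, ergodic and smooth in $x$, with integrable derivatives, and that the manifold of roots is normally hyperbolic. We prove that an attracting root which is a cluster point is the limit (Theorem 4.1) in each of two cases:

1. The manifold persists when $r$ is replaced by an empirical regression function. Then nothing more is required of the noise.
2. The noise is square integrable, and its spectral measure integrates $\ln^2|\lambda|$ near zero.

If all stationary points of a gradient system fall under one of these cases, every bounded trajectory converges. This includes discrete stochastic gradient descent with steps $1/n$, and the Kiefer–Wolfowitz procedure with simultaneous measurements (Theorem 5.1). Section 6 shows that stationarity cannot be replaced by a law of large numbers, that persistence cannot be omitted in the first case, and that the spectral condition is exact.

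The mechanism in the first case is as follows. The procedure follows the moving manifold of empirical roots. Each small loop of the ergodic average displaces it along the manifold, in proportion to the enclosed area. A law of large numbers says nothing about the sum of these areas. Stationarity makes the average a reversed martingale up to square summable errors, and the areas of a martingale can be controlled.

The comparison of ergodic averages with dyadic martingales comes from Jones, Kaufman, Rosenblatt and Wierdl [9]. Variational bounds for areas were obtained by Do, Muscalu and Thiele [10] for dyadic martingales and Littlewood–Paley convolutions, and by Kovač and Zorin-Kranich [11] for general martingales. Lemma 3.1 adapts the stopping argument of [11], and Lemma 3.4 is a form of Davie's estimate [12] in Lyons' theory of rough paths [13]. The use of a first integral near a manifold of equilibria follows Katzenberger [14]. The spectral condition is the criterion of Gaposhkin [15] for mean convergence of the one-sided ergodic Hilbert transform; Cuny [16] showed that it gives almost sure convergence of that transform.

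## 2. BASIC ASSUMPTIONS AND NOTATIONS

Put $F(t)=r+\zeta(t,\cdot)$ and $\ell=\lfloor d/2\rfloor+4$. Except in Example 6.1, we assume:

- (i) $F(t)$ is a measurable, strictly stationary, ergodic process with values in a closed convex subset $\mathcal K$ of $C^\ell(R^d;R^d)$;
- (ii) the $C^\ell$ norm of $F(0)$ on each ball has finite expectation;
- (iii) $EF(0)=r$.

A constant factor in the gain can be absorbed in $F$.

For a closed ball $\mathcal B$, let $\mathcal H$ be the Sobolev space $H^\ell(\mathcal B;R^d)$. It is a separable Hilbert space, continuously embedded in $C^3(\mathcal B)$. Norms of vectors, fields and operators are all written $|\cdot|$; on $\mathcal H\otimes\mathcal H$ we use the Hilbert–Schmidt norm. The letters $C,c$ denote positive constants. Throughout,

$$p=5/2,\qquad q=3/2,\qquad I_k=[2^k,2^{k+1}].$$

The $q$-variation of a function $Z$ on an interval $L$ is $[Z]_L=\sup(\sum|Z(t_{i+1})-Z(t_i)|^q)^{1/q}$, the supremum being over partitions. For $L=[s,t]$, a continuous operator-valued $G$ and an absolutely continuous $Z$, Young's inequality ([13], Chapter 1) gives

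$$(2.1)\qquad \begin{aligned}\Bigl|\int_LG\,dZ-G(s)(Z(t)-Z(s))\Bigr|&\le C[G]_L[Z]_L,\\ \Bigl[\int_s^{\,\cdot}G\,dZ\Bigr]_L&\le C\bigl(\sup_L|G|+[G]_L\bigr)[Z]_L .\end{aligned}$$

For a sequence $(z_k)$ in $\mathcal H$, put $z_{ij}=z_j-z_i$, $\Delta z_k=z_{k,k+1}$ and

$$\mathbf z_{ij}=\sum_{i\le k<j}z_{ik}\otimes\Delta z_k,\qquad \|z\|_{ij}=\max\bigl(|z_{ij}|,|\mathbf z_{ij}|^{1/2}\bigr).$$

For $i\le l\le j$,

$$(2.2)\qquad \mathbf z_{ij}=\mathbf z_{il}+\mathbf z_{lj}+z_{il}\otimes z_{lj},$$

so that $\|z\|_{ij}\le\|z\|_{il}+\|z\|_{lj}$. Let $\mathcal V_{ij}(z)$ be the supremum of $(\sum_n\|z\|_{k_nk_{n+1}}^p)^{1/p}$ over partitions of $[i,j]$, and let $\mathcal V(z)=\sup_{i,j}\mathcal V_{ij}(z)$.

An absolutely continuous $Z:[1,\infty)\to\mathcal H$ is called *admissible* if

$$\sum_k[Z]_{I_k}^2<\infty\quad\text{and}\quad\mathcal V(z)<\infty,\qquad\text{where } z_k=Z(2^k).$$

Since $\mathcal V_{ij}^p$ is superadditive, $\sup_j\mathcal V_{ij}(z)$ then tends to zero as $i\to\infty$. In particular, $Z(t)$ has a limit.

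Finally, put

$$A(t)=\frac1t\int_0^t\zeta(\tau)\,d\tau,\qquad S(t)=\int_1^t\zeta(\tau)\,\frac{d\tau}{\tau}.$$

## 3. CONDITIONS AND PRELIMINARIES

*Condition on the regression function at a root $\theta$*

**A:** The roots near $\theta$ form a $C^1$ manifold of some dimension $m$, and $Dr(\theta)$ has $d-m$ eigenvalues, counted with multiplicity, off the imaginary axis.

The root is *attracting* if these eigenvalues have positive real parts.

*Conditions on the noise*

**B** (persistence at $\theta$): There is a closed ball $N$ about $\theta$ such that, for all $u\in\mathcal K$ sufficiently close to $r$ in $C^1(N)$ and all $x\in N$,
$$u(x)\in\ker Dr(\theta)\quad\text{implies}\quad u(x)=0 .$$

**C:** For every ball $\mathcal B$, in the norm of $\mathcal H$,
$$E|\zeta(0)|^2<\infty,\qquad\int_1^\infty E|A(t)|^2\,\frac{\ln t}{t}\,dt<\infty .$$

**Remark 3.1.** Under **A**, the relation $u(x)\in\ker Dr(\theta)$ defines an $m$-dimensional manifold near $\theta$. Condition **B** says that it consists of roots of $u$.

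This holds if, near $\theta$, the values $u(x)$, $u\in\mathcal K$, lie in a $(d-m)$-dimensional subspace $\mathcal E_x$ depending continuously on $x$. Indeed, $\mathcal E_\theta$ then contains, and so equals, the range of $Dr(\theta)$. Hence $\mathcal E_x\cap\ker Dr(\theta)=\{0\}$ near $\theta$.

For $F(t)=\nabla f(t,\cdot)$, this covers two common situations.

- *Overparametrization.* Here $f(t,x)=g(t,\pi(x))$, the map $\pi$ is a submersion at $\theta$, and $Eg$ has a nonsingular Hessian at $\pi(\theta)$. Take $\mathcal E_x=(\ker D\pi(x))^\perp$.
- *Symmetry.* All $f(t,\cdot)$ are invariant under a Lie group, and the manifold in **A** is an orbit. Take for $\mathcal E_x$ the orthogonal complement of $m$ generators which are independent at $\theta$.

In neither case need the noise vanish at the roots.

**Remark 3.2.** Let $\mu$ be the spectral measure of $E\langle\zeta(t),\zeta(0)\rangle$. Then
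$$E|A(t)|^2=\int\Bigl(\frac{\sin(\lambda t/2)}{\lambda t/2}\Bigr)^2\mu(d\lambda).$$
Thus the integral condition in **C** and the condition $\sum_{j\ge1} jE|A(2^j)|^2<\infty$ are both equivalent to

$$(3.1)\qquad\int_{|\lambda|<1}\ln^2|\lambda|\,\mu(d\lambda)<\infty .$$

**Lemma 3.1.** If $M_0,\dots,M_K$ is a square integrable martingale or reversed martingale in $\mathcal H$, then for $\lambda>0$
$$P(\mathcal V(M)>4\lambda)\le C\lambda^{-2}E|M_K-M_0|^2 .$$

*Proof.* Reversing time transposes $\mathbf M_{ij}$ and leaves $\mathcal V$ unchanged. So we may consider a martingale, and take $\lambda=1$ by homogeneity. Put $\sigma^2=E|M_K-M_0|^2$.

Given $\delta>0$, let $\tau_0=0$, and let $\tau_{n+1}$ be the first $j>\tau_n$ with $\|M\|_{\tau_nj}>\delta$, or $K$ if there is none. Let $J_\delta$ count the stops at which $\delta$ is exceeded. By orthogonality,
$$E\sum_n|M_{\tau_n\tau_{n+1}}|^2=\sigma^2,\qquad E\sum_n|\mathbf M_{\tau_n\tau_{n+1}}|^2\le\delta^2\sigma^2 .$$
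Hence $EJ_\delta\le2\sigma^2/\delta^2$.

If $(i,j]$ contains no such stop, (2.2) gives $\|M\|_{ij}\le2\delta$. In any partition, therefore, at most $J_\delta$ intervals have $\|M\|_{ij}>2\delta$.

As $p>2$, we have $\sum_{n\ge0}2^{-np}J_{2^{-n}}<1$ outside an event of probability at most $C\sigma^2$. In that case $J_1=0$, and
$$\mathcal V(M)^p\le\sum_{n\ge1}2^{(2-n)p}J_{2^{-n}}\le4^p.\qquad∎$$

**Lemma 3.2.** Let $z_0,\dots,z_K$ and $M_0,\dots,M_n$ be sequences in $\mathcal H$, and let $0=k_0<\dots<k_n=K$. Suppose that
$$|z_{k_l}-M_l|+\sum_{k_l\le k<k_{l+1}}|\Delta z_k|\le\varepsilon_l,$$
the sum being empty for $l=n$. Then $\mathcal V(z)\le C\mathcal V(M)+C(\sum_l\varepsilon_l^2)^{1/2}$.

*Proof.* Put $y_l=z_{k_l}$ and $e_l=y_l-M_l$. Summation by parts gives
$$\mathbf y_{ab}-\mathbf M_{ab}=\sum_{a\le l<b}(e_l\otimes\Delta M_l-\Delta y_l\otimes e_{l+1})-e_a\otimes M_{ab}+y_{ab}\otimes e_b .$$
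Here $|\Delta M_l|\le\varepsilon_l+\varepsilon_{l+1}$. Also $|\mathbf z_{k_ak_b}-\mathbf y_{ab}|\le\sum_{a\le l<b}\varepsilon_l^2$ by (2.2). Thus
$$\|z\|_{k_ak_b}\le C\|M\|_{ab}+C\Bigl(\sum_{a\le l\le b}\varepsilon_l^2\Bigr)^{1/2}.$$

Any interval splits into at most one interval $[k_a,k_b]$ and two pieces, each contained in a single $[k_l,k_{l+1}]$. On such a piece, $\|z\|$ is at most the sum of the $|\Delta z_k|$. Summing $p$-th powers over a partition proves the lemma, since $p\ge2$. ∎

**Lemma 3.3.** With probability one, $A$ is admissible. If **C** holds, so is $S$.

*Proof.* **Step 1: comparison with a martingale.** Fix $K$ and let $J=[0,2^{K+1})$. For an integrable $g:J\to\mathcal H$ and an integer $k\le K+1$, let $g_k(s)$ be the mean of $g$ over the dyadic interval of length $2^k$ containing $s$. Put $d_j=g_{j-1}-g_j$. For $0\le s<2^K$ and $0\le k\le K$, define
$$\varepsilon_k(g,s)=2^{-k}\Bigl[\int_0^{\,\cdot}\bigl(g(s+\tau)-g_k(s)\bigr)d\tau\Bigr]_{[0,2^k]} .$$
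We claim that, for square integrable $g$,

$$(3.2)\qquad\|\varepsilon_k(g,\cdot)\|_{L^2}\le C\sum_{j\le K+1}2^{-|j-k|/3}\|d_j\|_{L^2}.$$

Suppose that $\varphi$ vanishes outside disjoint intervals $I$ and has integral zero over each of them. An increment of its primitive involves at most two of these intervals. Hence, for any interval $L$,

$$(3.3)\qquad\Bigl[\int^{\,\cdot}\varphi\Bigr]_L\le2\Bigl(\sum_I\Bigl(\int_{I\cap L}|\varphi|\Bigr)^q\Bigr)^{1/q}.$$

Now write
$$g(s+\tau)-g_k(s)=\sum_{j\le k}d_j(s+\tau)+\sum_{j>k}\bigl(d_j(s+\tau)-d_j(s)\bigr).$$
By (3.3) and Hölder's inequality, a term with $j\le k$ contributes to $\varepsilon_k$ at most
$$2\cdot2^{(j-k)/3}\Bigl(2^{-k}\int_s^{s+2^k}|d_j|^2\Bigr)^{1/2}.$$

For $j>k$, the function $d_j$ is constant on dyadic intervals of length $2^{j-1}$. Therefore $\|d_j(\cdot+\tau)-d_j\|_{L^2}\le C2^{(k-j)/2}\|d_j\|_{L^2}$ for $0\le\tau\le2^k$. Bounding the $q$-variation of these terms by the total variation, we obtain (3.2).

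**Step 2: the averages.** For a locally integrable function $f$ with averages $A_f(t)=t^{-1}\int_0^tf$, let
$$\mathcal N_K(f)=\Bigl(\sum_{k<K}[A_f]_{I_k}^2\Bigr)^{1/2}+\mathcal V\bigl((A_f(2^k))_{0\le k\le K}\bigr).$$
The average of $f(s+\cdot)$ differs from $f_k(s)$ by at most $\varepsilon_k(f,s)$ at time $2^k$. Its $q$-variation on $I_k$ is at most $C\varepsilon_{k+1}(f,s)$. So Lemma 3.2 gives

$$(3.4)\qquad\mathcal N_K(f(s+\cdot))\le C\mathcal V\bigl((f_k(s))_{0\le k\le K}\bigr)+C\Bigl(\sum_k\varepsilon_k(f,s)^2\Bigr)^{1/2}.$$

We show that the right side is bounded by an absolute constant, except on a set of $s$ of measure at most $C\int_J|f|$. We may assume that the mean of $|f|$ over $J$ is at most one.

Use the Calderón–Zygmund decomposition. Let $I$ run over the maximal dyadic intervals on which the mean of $|f|$ exceeds one. Replace $f$ by its mean on each $I$, call the result $g$, and put $b=f-g$. Then
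$$\sum|I|\le\int_J|f|,\qquad\int_J|g|^2\le2\int_J|f|,\qquad\int_Ib=0,\qquad\int_I|b|\le4|I| .$$

Discard the concentric triples of the intervals $I$. For the remaining $s$ we have $f_k(s)=g_k(s)$, and (3.3) gives
$$\sum_k\varepsilon_k(b,s)^q\le C\sum_I\bigl(|I|/\operatorname{dist}(s,I)\bigr)^q .$$
The integral of the right side over these $s$ is at most $C\sum|I|$.

By (3.2) and the convolution inequality in $\ell^2$, we have $\int\sum_k\varepsilon_k(g,s)^2ds\le C\int_J|g|^2$. Moreover, $(g_k(s))_k$ is a reversed martingale for $s$ uniform on $[0,2^K)$. By Markov's inequality and Lemma 3.1, outside a set of measure $C\int_J|f|$,
$$\sum_k\varepsilon_k(b,s)^q\le1,\qquad\sum_k\varepsilon_k(g,s)^2\le1,\qquad\mathcal V((g_k(s))_k)\le4 .$$
Since $q\le2$, this bounds (3.4) as required.

Following Calderón [17], apply this to $f=\zeta/\lambda$ and take expectations. Stationarity and homogeneity yield
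$$P(\mathcal N_K(\zeta)>C\lambda)\le CE|\zeta(0)|/\lambda .$$
Letting $K\to\infty$ and then $\lambda\to\infty$ shows that $A$ is admissible.

**Step 3: the integral $S$.** Assume **C**. Take $K=2^n-1$ and $g=\zeta$, and compute $L^2$ norms with respect to $P\times ds/|J|$. The numbers $v_j=E|A(2^j)|^2=\|g_j\|^2$ decrease, and $\|d_j\|^2=v_{j-1}-v_j$. Remark 3.2 and (3.2) give, with $C$ independent of $K$,

$$(3.5)\qquad\sum_j(1+j^+)^2\|d_j\|^2\le C,\qquad\sum_k(1+k)^2\|\varepsilon_k\|^2\le C .$$

Form $S$ from the shifted process $\zeta(s+\cdot)$, which has the law of $\zeta$. Put $z_k=S(2^k)-S(2^K)$ and $M_k=g_k(s)$. By (2.1),
$$|\Delta z_k-M_{k+1}\ln2|\le C\varepsilon_{k+1},\qquad[S]_{I_k}\le|M_{k+1}|+C\varepsilon_{k+1}.$$
In particular, $E\sum_{k<K}[S]_{I_k}^2\le C$.

The sequence $N_k=(K+1)M_K+\sum_{k<j\le K}j\,d_j(s)$ is a reversed martingale, and $E|N_0-N_K|^2\le C$ by (3.5). Summation by parts gives
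$$\sum_{k<j\le K}M_j=N_k-(k+1)M_k .$$
Take $k_l=2^l-1$. With all indices restricted to $[0,K]$, it follows that
$$|z_{k_l}+N_{k_l}\ln2|+\sum_{k_l\le k<k_{l+1}}|\Delta z_k|\le2^l|M_{k_l}|+\sum_{k_l<j\le k_{l+1}}|M_j|+C\sum_{j>k_l}\varepsilon_j .$$

By (3.5) and Schwarz's inequality, the second moment of the right side is at most $C(4^lv_{k_l}+2^{-l})$. This is summable in $l$, because $v_j$ decreases and $\sum jv_j<\infty$. By Lemmas 3.1 and 3.2, $\mathcal V(z)$ is bounded in probability uniformly in $K$. Let $K\to\infty$. ∎

**Lemma 3.4.** Let $\mathcal D\subset\mathcal H\times R^m$ be open and convex. Let $V:\mathcal D\to L(\mathcal H,R^m)$ be bounded, with a bounded Lipschitz derivative. Suppose that
$$V'(\xi)(h\otimes h')=\bigl(DV(\xi)(h,V(\xi)h)\bigr)h'$$
defines a bounded Lipschitz map $V':\mathcal D\to L(\mathcal H\otimes\mathcal H,R^m)$. Let $\xi_k=(z_k,y_k)\in\mathcal D$ satisfy $\Delta y_k=V(\xi_k)\Delta z_k+\rho_k$, and put
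$$\omega_{ij}=\mathcal V_{ij}(z)^p+\sum_{i\le k<j}|\rho_k| .$$
There are $\omega_0>0$ and $C$, depending only on $V$, such that $\omega_{ij}\le\omega_0$ implies $|y_{ij}|\le C\omega_{ij}^{1/p}$.

*Proof.* Write $V_k=V(\xi_k)$, $V_k'=V'(\xi_k)$ and
$$R_{ij}=y_{ij}-V_iz_{ij}-V_i'\mathbf z_{ij}-\sum_{i\le k<j}\rho_k .$$
Then $R_{ii}=R_{i,i+1}=0$, and by (2.2)
$$R_{ij}-R_{il}-R_{lj}=(V_l-V_i)z_{lj}-V_i'(z_{il}\otimes z_{lj})+(V_l'-V_i')\mathbf z_{lj}.$$

Let $\omega=\omega_{ij}\le1$. If $|R_{il}|\le\omega^{2/p}$, then $\xi_l-\xi_i=(z_{il},V_iz_{il})+O(\omega^{2/p})$. Taylor's formula then bounds the right side by $C_1\omega^{3/p}$.

Put $C_2=2C_1/(1-2^{1-3/p})$, and choose $\omega_0\le1$ with $C_2\omega_0^{1/p}\le1$. We prove $|R_{ij}|\le C_2\omega^{3/p}$ by induction on $j-i$. Let $l<j$ be the largest index with $\omega_{il}\le\omega/2$. Superadditivity gives $\omega_{l+1,j}\le\omega/2$. Splitting at $l$ and then at $l+1$, we get
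$$|R_{ij}|\le2C_2(\omega/2)^{3/p}+2C_1\omega^{3/p}=C_2\omega^{3/p}.$$
The assertion follows from the definition of $R_{ij}$. ∎

## 4. ALMOST SURE CONVERGENCE OF THE ROBBINS–MONRO PROCEDURE

We consider solutions of (1.1) defined on a half-line. We also consider the recursion

$$(4.1)\qquad X_{n+1}=X_n-\frac1nF_n(X_n),$$

for which (i)–(iii) refer to a stationary ergodic sequence $F_n$. In this case **C** refers to the stationary process $F(t)=F_{\lfloor t+\upsilon\rfloor}$, where $\upsilon$ is uniform on $[0,1)$ and independent of the sequence.

**Theorem 4.1.** Assume (i)–(iii). With probability one, the following assertions hold for all solutions of (1.1), respectively (4.1), and all roots $\theta$ satisfying **A** and **B**.

(a) Let $\theta$ be a cluster point of $X$. If $\theta$ is attracting, or if all cluster points of $X$ are roots, then $X$ converges to $\theta$.

(b) Let $\theta$ be attracting and $\varepsilon>0$. There are $\delta>0$ and $T$, depending on the sample function, such that any solution with $|X(t_0)-\theta|\le\delta$ at some time $t_0\ge T$ converges to a root within $\varepsilon$ of $\theta$.

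If **C** holds, condition **B** may be omitted.

We first reduce the theorem to a deterministic statement. Fix a sample function for which the conclusion of Lemma 3.3 holds and $A(t)\to0$, for all balls about the origin with integer radius. By the ergodic theorem, this excludes only a null set. Choose such a ball $\mathcal B$ containing $\theta$, and the ball $N$ of **B**, in its interior. Put
$$(\kappa,Z)=(1,A)\ \text{ under }\mathbf B,\qquad(\kappa,Z)=(0,S-S(\infty))\ \text{ under }\mathbf C .$$
Then $Z$ is admissible, $Z(t)\to0$ and $\zeta=\kappa Z+t\,dZ/dt$.

Let $U_t=r+\kappa Z(t)$. By convexity, $U_t\in\mathcal K$. Equation (1.1) is the case $\beta=0$ of

$$(4.2)\qquad dX=-U_t(X)\,\frac{dt}t-(dZ)(X)+\beta(t)\,dt,\qquad|\beta|\le b,$$

where $b$ is a fixed integrable function. The numbers $\sigma_k=[Z]_{I_k}+\int_{I_k}b$ are square summable. From now on, constants may depend on the sample function, but not on the solution.

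**Lemma 4.1.** Let $k$ be large. If $X$ satisfies (4.2) and stays in $\mathcal B$ on a closed interval $L\subset I_k$, then
$$[X]_L+\max_L|U_t(X(t))|\le C\Bigl(\min_L|U_t(X(t))|+\sigma_k\Bigr).$$

*Proof.* Let the minimum be attained at $s$, and let $\varphi(t)$ be the $q$-variation of $X$ between $s$ and $t$. Evaluation at $x$ is an operator from $\mathcal H$ to $R^d$ which is bounded and Lipschitz in $x$. Hence, using (2.1),
$$|U_t(X(t))|\le|U_s(X(s))|+C\sigma_k+C\varphi(t),$$
$$\varphi(t)\le\Bigl|\int_s^t|U_\tau(X(\tau))|\frac{d\tau}\tau\Bigr|+C(1+\varphi(t))\sigma_k .$$
When $C\sigma_k\le1/2$, Gronwall's inequality on each side of $s$ gives the assertion. ∎

**Lemma 4.2.** Let $\theta$ satisfy **A**, and also **B** if $\kappa=1$. For every small $\varepsilon>0$ there are $\delta\in(0,\varepsilon)$ and $T$ with the following property.

Let $X$ be continuous on $[t_0,\infty)$, where $t_0\ge T$ and $|X(t_0)-\theta|\le\delta$. Suppose that $X$ satisfies (4.2) until $|X-\theta|$ first equals $\varepsilon$. If $\theta$ is not attracting, suppose also that $|r(X)|\le\delta$ until that time. Then that time is infinite, and $X(t)$ converges to a root.

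*Proof.* **Step 1: coordinates.** Take $\theta=0$. Write $x=(x^1,x^2)$ and $u=(u^1,u^2)$ along the kernel and the range of $Dr(0)$. Then $Dr(0)=\operatorname{diag}(0,\Lambda)$, and $\Lambda$ has no eigenvalue on the imaginary axis.

We work in a small neighbourhood of $(r,0)$ in $\mathcal H\times R^d$. Since $\mathcal H\subset C^3$, the maps $(u,x)\mapsto u(x)$ and $(u,x)\mapsto Du(x)$ are of class $C^{1,1}$, that is, they have bounded Lipschitz derivatives. By the implicit function theorem, the solutions of $u^2(x)=0$ are $x=\chi(u,y)$, where $\chi^1=y$ and $\chi$ is $C^{1,1}$. With $w=u^2(x)$,

$$(4.3)\qquad|x-\chi(u,x^1)|\le C|w| .$$

Define the following $C^{1,1}$ functions of $(u,x)$:
$$\Gamma=\partial_2u^1(\partial_2u^2)^{-1},\qquad\Pi=\Gamma\,(\partial_1u^2\,\Gamma+\partial_2u^2)^{-1},\qquad\Phi=x^1-\Pi w .$$

Let $u=U_t$ with $t$ large. Then $u(\chi(u,y))=0$ for small $y$. For $\kappa=1$ this is **B**. For $\kappa=0$ it follows from **A**, because the $m$-dimensional manifold of roots lies in the $m$-dimensional graph $\chi(r,\cdot)$. Taylor's formula and (4.3) now give
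$$u^1(x)=\Gamma w+O(|w|^2),\qquad Du^2(x)u(x)=(\partial_1u^2\,\Gamma+\partial_2u^2)w+O(|w|^2).$$

Solving Lyapunov's equation on the stable and unstable subspaces of $\Lambda$, choose a quadratic form $Q$ with $DQ(w)\Lambda w\ge2|w|^2$. It is positive definite if $\theta$ is attracting. On a small enough neighbourhood we obtain

$$(4.4)\qquad|u(x)|\le C|w|,\qquad|\partial_x\Phi\,u(x)|\le C|w|^2,\qquad DQ(w)\,Du^2(x)u(x)\ge|w|^2 .$$

**Step 2: the transversal motion.** Put $W(t)=U_t^2(X(t))$, and let $x_k,w_k,z_k$ be the values of $X,W,Z$ at $2^k$. Consider an interval $I_k\subset[t_0,\infty)$ which ends no later than the exit time, and put
$$\eta_k=\min_{I_k}|W|+\sigma_k .$$
By Lemma 4.1 and (4.4), each of $[X]_{I_k}$, $[W]_{I_k}$ and $\max_{I_k}|W|$ is at most $C\eta_k$.

The chain rule gives
$$dQ(W)=DQ(W)\bigl[\kappa\,(dZ)^2(X)+DU_t^2(X)\,dX\bigr],$$
where the superscripts denote second components. Substitute (4.2). The coefficient of $dZ$ has supremum and $q$-variation at most $C\eta_k$. So (4.4) and (2.1) yield

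$$(4.5)\qquad Q(w_{k+1})-Q(w_k)\le-\int_{I_k}|W|^2\frac{dt}t+C\eta_k\sigma_k\le-c\eta_k^2+C\sigma_k^2 .$$

**Step 3: the motion along the manifold.** Put $Y(t)=\Phi(U_t,X(t))$ and $y_k=Y(2^k)$. With $u=r+\kappa z$, define
$$G(z,x)h=\kappa\,\partial_u\Phi(u,x)h-\partial_x\Phi(u,x)h(x).$$
This map is Lipschitz. By (4.4),
$$dY=G(Z,X)\,dZ+O(|W|^2)\frac{dt}t+O(b)\,dt .$$

Put $V(z,y)=G(z,\chi(u,y))$. By (4.3), $|x_k-\chi(U_{2^k},y_k)|\le C|w_k|$. Hence (2.1) gives

$$(4.6)\qquad\Delta y_k=V(z_k,y_k)\Delta z_k+\rho_k,\qquad|\rho_k|\le C\eta_k^2+C\int_{I_k}b .$$

We verify the hypotheses of Lemma 3.4 near $(0,0)$. Since $w=0$ at $x=\chi=\chi(u,y)$,
$$V(z,y)h=-h^1(\chi)-\kappa\,\Pi h^2(\chi)+\Pi\,Du^2(\chi)h(\chi).$$
Thus $V$ is $C^{1,1}$, and $V'$ is bounded and Lipschitz in the norm of bilinear maps.

Moreover, $V'(\xi)(h\otimes h')$ depends on $h'$ only through $h'(\chi)$ and $Dh'(\chi)$. Each coordinate of $V'(\xi)$, or of a difference $V'(\xi)-V'(\tilde\xi)$, is therefore a bilinear form of rank at most $2(d+d^2)$. For such forms the Hilbert–Schmidt norm is at most a constant times the operator norm. So $V'$ is bounded and Lipschitz with values in $L(\mathcal H\otimes\mathcal H,R^m)$.

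**Step 4: conclusion.** Take $\varepsilon$ so small that the preceding steps apply. Suppose that the exit time $t_1$ is finite. Write $o(1)$ for quantities which tend to zero as $\delta\to0$ and $T\to\infty$, uniformly in $X$ and $t_1$.

Let $2^i$ be the first power of two not less than $t_0$. By Lemma 4.1, $X$ and $W$ are $o(1)$ up to time $\min(2^i,t_1)$. So we may assume $2^i<t_1$. Let $2^j$ be the last power of two not exceeding $t_1$. Summing (4.5) gives
$$Q(w_j)+c\sum_{i\le k<j}\eta_k^2\le o(1).$$
If $\theta$ is attracting, $Q$ is positive definite. Otherwise $w_j=o(1)$ by hypothesis. In both cases

$$(4.7)\qquad|w_j|^2+\sum_{i\le k<j}\eta_k^2=o(1).$$

By (4.6) and admissibility, $\omega_{ij}=o(1)$. Lemma 3.4 gives $y_j=o(1)$, and then $x_j=o(1)$. Lemma 4.1 on $[2^j,t_1]$ gives $X(t_1)=o(1)$. For suitable $\delta$ and $T$, this contradicts $|X(t_1)|=\varepsilon$.

Thus there is no exit, and (4.7) holds for all $j\ge i$. Hence $\sum\eta_k^2<\infty$, and $(y_k)$ is a Cauchy sequence by Lemma 3.4. Since $w_k\to0$ and $[X]_{I_k}\to0$, the function $X(t)$ tends to the root $\chi(r,\lim y_k)$. ∎

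*Proof of Theorem 4.1.* For (1.1), apply Lemma 4.2 with $b=0$. This gives (b) at once. For (a), choose a late time $t_0$ at which $X$ is within $\delta$ of $\theta$. If all cluster points are roots, then $|r(X(t))|\le\delta$ for all large $t$ with $X(t)\in\mathcal B$. So in either case $X$ converges, and its limit is the cluster point $\theta$.

For (4.1), use $F(t)=F_{\lfloor t+\upsilon\rfloor}$ and interpolate linearly between the values $X(n-\upsilon)=X_n$. We have
$$\sum_nE\min(1,|F_n|^2/n^2)\le CE|F_0| ,$$
so $\sum|F_n|^2/n^2<\infty$ with probability one. In particular, the lengths of the steps starting near $\theta$ tend to zero. On such a step, (4.2) holds with
$$b(t)=C(|F_n|+|F_n|^2)/n^2,\qquad n=\lfloor t+\upsilon\rfloor .$$
This function is integrable. Apply Lemma 4.2 as before, with $t_0$ an interpolation node. ∎

## 5. ALMOST SURE CONVERGENCE OF THE KIEFER–WOLFOWITZ PROCEDURE

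Let $F(t)=\nabla f(t,\cdot)$ for a random real function $f$, so that $r=\nabla\bar f$ for a deterministic $\bar f$. Let $e_1,\dots,e_d$ be the coordinate vectors and $\gamma>0$. Consider

$$(5.1)\qquad\frac{dX_i}{dt}=-\frac{f(t,X+t^{-\gamma}e_i)-f(t,X-t^{-\gamma}e_i)}{2t^{1-\gamma}},\qquad i=1,\dots,d .$$

Both measurements are taken from the same sample field. In [2], by contrast, a separate noise term is added to the difference.

**Theorem 5.1.** Assume (i)–(iii), and let every stationary point of $\bar f$ satisfy **A**. Suppose that every stationary point satisfies **B**, or that **C** holds. Then, with probability one, every bounded solution of (5.1) converges to a stationary point of $\bar f$. The same is true of (1.1) and (4.1).

*Proof.* Choose $\mathcal B$ containing the unit neighbourhood of the trajectory. Equation (5.1) has the form (4.2) with $b(t)=C|F(t)|t^{-1-\gamma}$, whose integral has finite expectation. The other two procedures were brought to this form in Section 4. By the proof of Theorem 4.1(a), it suffices to show that all cluster points are roots.

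Put $x_k=X(2^k)$. By (2.1) and Lemma 4.1,

$$(5.2)\qquad\bar f(x_{k+1})-\bar f(x_k)=-\int_{I_k}|r(X)|^2\frac{dt}t+o(1)\le-c\max_{I_k}|r(X)|^2+o(1).$$

By **A**, the function $\bar f$ is locally constant on its stationary set. Hence it has finitely many critical values in $\mathcal B$.

Suppose that $\bar f(x_k)$ does not converge. Choose a nondegenerate interval $[\alpha,\alpha']$, free of these values, strictly between its lower and upper limits. For large $k$, (5.2) shows that the sequence decreases while it is in this interval and cannot jump upwards over it. This is a contradiction.

Thus $\bar f(x_k)$ converges, and (5.2) gives $r(X(t))\to0$. ∎

**Example 5.1.** Let $H(t)$ be an integrable stationary ergodic process of real symmetric or Hermitian $n\times n$ matrices. Suppose that $EH$ has distinct nonzero eigenvalues $\lambda_i$. For real, respectively complex, $n\times k$ matrices $x$, put $f(t,x)=\frac14|xx^*-H(t)|^2$, with the Frobenius norm. Then (1.1) is the low-rank factorization procedure

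$$(5.3)\qquad t\,\frac{dX}{dt}=H(t)X-XX^*X .$$

The loss is invariant under right multiplication by orthogonal, respectively unitary, matrices. Up to this symmetry, the nonzero columns of a stationary point are eigenvectors of $EH$ of lengths $\sqrt{\lambda_i}$, with $i$ in some set $\Sigma$. The kernel of the Hessian is the tangent space of the orbit. Its other eigenvalues are among
$$\lambda_i+\lambda_j\ \ (i,j\in\Sigma),\qquad\lambda_i-\lambda_j\ \ (i\in\Sigma,\ j\notin\Sigma),\qquad-\lambda_j\ \ (j\notin\Sigma).$$
So **A** holds, and **B** holds by Remark 3.1.

All solutions are bounded. Indeed, $t\,d\ln|X|/dt\le|H(t)|-|X|^2/k$, while $\int_s^t|H|\,d\tau/\tau\le C(1+\ln(t/s))$ by the ergodic theorem. Hence, with probability one, the matrix $X(t)$ itself converges for every initial value.

## 6. NECESSITY OF THE CONDITIONS

**Example 6.1.** Stationarity cannot be replaced by a law of large numbers, even if the noise tends to zero. In (5.3), take $X\in\mathbb C^2$ and
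$$H(t)=\begin{pmatrix}2&\bar h(t)\\h(t)&1\end{pmatrix},$$
with $r$ corresponding to $h=0$. Let primes denote derivatives in $\tau=\ln t$, and put $w=X_2/X_1$. Then
$$w'=h-w-\bar hw^2,\qquad(\ln X_1)'=2+\bar hw-|X_1|^2(1+|w|^2).$$

Prescribe
$$w=(4+\tau)^{-1/2}e^{i\tau},\qquad g=w'+w,\qquad h=\frac{g+\bar gw^2}{1-|w|^4}.$$
The first equation is satisfied, and $h\to0$. The second gives $|X_1|^2\to2$ and
$$(\arg X_1)'=\operatorname{Im}(\bar hw)=-\frac1{5+\tau}.$$

Thus every point of the circle of global minima is a cluster point, although all these points are attracting and satisfy **A** and **B**. The drift is of the same nature as Berry's geometric phase [18]. By Example 5.1, it has probability zero for every centred integrable stationary ergodic $h$, however slowly the averages of $h$ converge.

**Example 6.2.** Condition (3.1) cannot be weakened. Let $\mu$ be any finite symmetric measure without atoms which violates it. Let $h$ be a centred stationary Gaussian process with spectral measure $\mu$; it is ergodic. Take $r(x)=(0,x_2)$ and $\zeta=(h(t),0)$ in $R^2$. Every root satisfies **A** and is attracting, and
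$$X_1(t)=X_1(1)-\int_1^th(\tau)\,\frac{d\tau}\tau .$$

If this converged with positive probability, it would converge almost surely by the Gaussian zero-one law, and hence in $L^2$. Fatou's lemma would then give
$$\int\Bigl|\int_1^\infty e^{i\lambda\tau}\frac{d\tau}\tau\Bigr|^2\mu(d\lambda)<\infty ,$$
which is (3.1). So, with probability one, no solution converges.

Finally, for analytic fields every failure of persistence along a segment can be exploited by a bounded noise.

**Theorem 6.1.** Let $r$ and $e$ be real analytic vector fields, and let $\theta$ satisfy **A**. Suppose that **B** fails for $\mathcal K=\{r+se:|s|\le1\}$. Then there are

- a continuous centred stationary ergodic process $h$ with $|h|\le1$, and
- a set $\Theta'$, open and dense in a neighbourhood of $\theta$ in the manifold of roots,

such that for $\zeta(t,x)=h(t)e(x)$, with probability one, no solution of (1.1) converges to a point of $\Theta'$.

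In particular, if $\theta$ is attracting, assertion (b) of Theorem 4.1 fails at the points of $\Theta'$.

*Proof.* Use the coordinates and the form $Q$ of Lemma 4.2, with $u=r+se$. The analytic function $v(s,y)=u^1(\chi(u,y))$ is not identically zero, because **B** fails. Hence $v=s^n(g(y)+O(s))$ with an analytic $g\not\equiv0$. Let $\Theta'=\{\chi(r,y):g(y)\ne0\}$, with $y$ in a small ball.

For small $s$ and $x$, with $w=u^2(x)$ and $v=v(s,x^1)$, we have

$$(6.1)\qquad|u^1(x)-v|\le|w|/4,\qquad DQ(w)\,Du^2(x)u(x)\ge|w|^2-|v|^2 ,$$

because $\partial_2u^1$, $\partial_1u^2$ and $\partial_2u^2-\Lambda$ are small.

Cover $\Theta'$ by the interiors of countably many closed balls $N_i$, with numbers $s_i\in(0,1]$ and vectors $g_i\ne0$, so that (6.1) and the bound $|s^{-n}v-g_i|\le|g_i|/3$ hold on $N_i$ for $0<s\le s_i$.

For such $s$, no forward orbit of the field $-u$ stays in $N_i$. Otherwise $N_i$ would carry an invariant probability $\nu$. The derivatives of $x^1$ and $Q(w)$ along the flow have zero integral with respect to $\nu$. So (6.1) would give
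$$\int|w|^2d\nu\le\int|v|^2d\nu,\qquad\Bigl|\int v\,d\nu\Bigr|\le\frac14\max_{N_i}|v| .$$
This is impossible, since the left side of the last inequality is at least $\frac23s^n|g_i|$ and its right side is at most $\frac13s^n|g_i|$.

Consequently, for every $j$ there are $R_j>1$ and $\delta_j>0$ with the following property. Suppose that $i\le j$, $4^{-j}/6\le s\le s_i$, $|h|\le1$, $T\ge1$ and

$$(6.2)\qquad\Bigl|\int_T^t(h(\tau)-s)\frac{d\tau}\tau\Bigr|\le\delta_j\qquad\text{for }T\le t\le R_jT .$$

Then no solution stays in $N_i$ throughout $[T,R_jT]$. If no such pair existed, the Arzelà–Ascoli theorem in logarithmic time would produce a forward orbit of the kind just excluded.

Now let
$$h(t)=\sum_{j\ge1}4^{-j}\cos(\lambda_jt+\varphi_j),$$
with independent uniform phases and decreasing, positive, rationally independent frequencies. This process is stationary and ergodic. For $j\ge2$ and $s=\sum_{l\ge j}4^{-l}\cos\varphi_l$, the left side of (6.2) is at most
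$$\frac1{\lambda_{j-1}T}+\lambda_jR_jT .$$
Choose inductively first $T_j\ge j$ and then $\lambda_j$, so that this is at most $\delta_j$ for $T=T_j$.

With probability one, $\cos\varphi_j\ge1/2$ for infinitely many $j$. For these $j$ we have $4^{-j}/6\le s\le2\cdot4^{-j}$. Hence no solution stays eventually in any $N_i$, and so none converges to a point of $\Theta'$. ∎

## REFERENCES

[1] M. Driml, J. Nedoma: Stochastic approximations for continuous random processes. Transactions of the Second Prague Conference on Information Theory, Prague 1960, 145–158.

[2] El Sayed Sorour: An extension of Driml-Nedoma continuous stochastic approximation procedure. Kybernetika 14 (1978), 18–27.

[3] H. J. Kushner, D. S. Clark: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York 1978.

[4] M. Benaïm: A dynamical system approach to stochastic approximations. SIAM J. Control Optim. 34 (1996), 437–472.

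[5] V. B. Tadić: Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Process. Appl. 125 (2015); arXiv:0907.1020.

[6] M. Benaïm: On strict convergence of stochastic gradients. arXiv:1610.03278.

[7] J. An, X. Liao, Z. Ma: Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764.

[8] U. Krengel: On the speed of convergence in the ergodic theorem. Monatsh. Math. 86 (1978), 3–6.

[9] R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl: Oscillation in ergodic theory. Ergodic Theory Dynam. Systems 18 (1998), 889–935.

[10] Y. Do, C. Muscalu, C. Thiele: Variational estimates for paraproducts. Rev. Mat. Iberoam. 28 (2012); arXiv:1009.5187.

[11] V. Kovač, P. Zorin-Kranich: Variational estimates for martingale paraproducts. Electron. Commun. Probab. 24 (2019); arXiv:1812.09763.

[12] A. M. Davie: Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express (2008).

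[13] T. Lyons, M. Caruana, T. Lévy: Differential Equations Driven by Rough Paths. Lecture Notes in Math. 1908, Springer, Berlin 2007.

[14] G. S. Katzenberger: Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19 (1991), 1587–1628.

[15] V. F. Gaposhkin: Spectral criteria for existence of generalized ergodic transforms. Theory Probab. Appl. 41 (1996), 247–264.

[16] C. Cuny: On the a.s. convergence of the one-sided ergodic Hilbert transform. Ergodic Theory Dynam. Systems 29 (2009), 1781–1788.

[17] A. P. Calderón: Ergodic theory and translation-invariant operators. Proc. Nat. Acad. Sci. USA 59 (1968), 349–353.

[18] M. V. Berry: Quantal phase factors accompanying adiabatic changes. Proc. Roy. Soc. London A 392 (1984), 45–57.
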